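# Pixelwise Convergence of Framelet Inpainting with Random Thresholds, Uniformly in the Image Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Chan and Shen proved that their tight frame inpainting iteration converges on a finite image, and asked for a rate and for an infinite-dimensional version. The known answers concern square-summable images, and their constants depend on the instance. We consider bounded images on an arbitrary subset of $\mathbb Z^2$ and tight frames with uniformly bounded supports and redundancy. The thresholds are independent random variables with bounded densities, bounded above and away from zero. We prove that, almost surely, the iteration has exactly one bounded fixed point and converges to it at every pixel. The expected squared error at each pixel is $O(n^{-\gamma})$. The exponent $\gamma>0$ and the constant depend on the bounds for the frame, the thresholds and the pixel values, but not on the size of the image or on the missing region. For one-dimensional signals every $\gamma<1$ is admissible, and no $\gamma>1$ is possible in general. Examples show that neither the randomness nor the locality can be dropped.

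**Key words.** Tight frame, inpainting, convergence rate, random thresholds

## 1. Introduction

An inpainting method receives an image $g$ on a subset $\Lambda$ of the pixel domain $\Omega$ and must supply the remaining values. Let $\mathcal P_\Lambda$ be multiplication by the indicator of $\Lambda$, and put $\mathcal Q=\mathcal I-\mathcal P_\Lambda$. Cai, Chan and Shen [7] studied the iteration

$$f_{n+1}=\mathcal P_\Lambda g+\mathcal Q\mathcal A^*\mathcal T_\lambda(\mathcal Af_n),\tag{1.1}$$

where $\mathcal A$ is the analysis operator of a tight frame and $\mathcal T_\lambda$ soft-thresholds the $i$th coefficient at level $\lambda_i>0$. Using [10], they proved that for finite $\Omega$ the iterates converge to a solution of

$$\min\Big\{\sum_iH_{\lambda_i}((\mathcal Af)_i):\ f=g\text{ on }\Lambda\Big\},\qquad H_t(\tau)=\min_{a\in\mathbb R}\big\{\tfrac12(\tau-a)^2+t|a|\big\},\tag{1.2}$$

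see [7, Theorem 4.4]. They left open the rate of convergence and the infinite-dimensional case.

For square-summable images, general results answer both questions. The coefficients $\alpha_n=\mathcal T_\lambda(\mathcal Af_n)$ follow the iterative soft-thresholding algorithm [7, Section 4.2]. When the thresholds are bounded away from zero, that algorithm converges in norm [13]. Its convergence is linear, as shown by Bredies and Lorenz [6] under additional assumptions and by Garrigos, Rosasco and Villa [15] without them. In finite dimensions the rate can be expressed through Hoffman constants [5, 8]. Rates for randomly perturbed finite-dimensional problems are studied in [3, 11].

These results do not say whether the number of iterations needed for a given accuracy per pixel stays bounded as the image grows. Nor do they cover infinite images that are bounded but do not decay. We show that both properties can fail for a framelet system and a threshold rule proposed in [7], and that an arbitrarily small random perturbation of the thresholds restores them.

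More precisely, let $\Omega\subset\mathbb Z^2$ be finite or infinite, and let the frame be local in the sense of Section 2. Suppose that the thresholds are independent, lie in $[\nu,\kappa\nu]$, and have densities at most $1/(\delta\nu)$, where $0<\delta\le1$. Theorem 4.4 states that (1.1) almost surely has a unique bounded fixed point $f^\star$, and that the iterates converge to it at every pixel. If $f_0=g$ on $\Lambda$ and $\|f_0\|_\infty\le M\nu$ with $M\ge1$, then

$$\sup_{x\in\Omega}\ \mathbb E|f_n(x)-f^\star(x)|^2\le CM^2\nu^2\,n^{-c\delta/M}.$$

Here $C,c>0$ depend only on $\kappa$ and the locality parameters, and $\Lambda$ is arbitrary. The limit $f^\star$ is the one belonging to the random thresholds. On a fixed finite instance the known linear rate is eventually faster. The gain is uniformity in $\Omega$ and $\Lambda$, which to our knowledge is new.

The proof borrows several ideas. That disorder can remove the influence of a distant boundary in two dimensions is the theme of Aizenman and Wehr [2], with quantitative versions in [1, 12]. Varying one weight while the others are fixed is the device behind the isolation lemma [18]; see also [16, Section 9]. We also use logarithmic cutoffs, as in [19], and exponential weights, as in [14]. Random $\ell^1$ weights appear, for another purpose, in [17]. Our main step is to combine a one-threshold estimate with a cutoff whose cost is independent of that threshold. This gives a contraction from one length scale to the next.

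Section 2 introduces local tight frames. Section 3 contains estimates that need no randomness, and Section 4 proves the convergence theorems. Section 5 examines the hypotheses and the exponent, and Section 6 concludes.

## 2. Local Tight Frames

**2.1. Definition and Examples.** We write $|\cdot|$ for the maximum norm on $\mathbb Z^2$, and $B(x,R)=\{y\in\Omega:|y-x|\le R\}$.

Let $r,q$ be positive integers. A real matrix $\mathcal A=(a_{ix})_{i\in I,\,x\in\Omega}$ is an *$(r,q)$-local tight frame* if $\mathcal A^*\mathcal A=\mathcal I$ and each row $i$ has a position $p(i)\in\mathbb Z^2$ such that

- $a_{ix}=0$ whenever $|x-p(i)|>r$, and
- at most $q$ rows have the same position.

The columns are unit vectors, so $|a_{ix}|\le1$. Every row and column has at most $q(2r+1)^2$ nonzero entries. Hence $\mathcal A$ and $\mathcal A^*$ act on bounded arrays, and $\mathcal A^*\mathcal Af=f$ holds for these too.

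The tensor product B-spline framelet systems of [7, Section 2], which come from [20], are local. This holds on $\mathbb Z^2$ and on rectangles with Neumann boundary conditions. The parameters $r,q$ depend on the masks and the number of levels, but not on the rectangle.

Throughout Sections 3 and 4 the thresholds satisfy $0<\nu\le\lambda_i\le\kappa\nu$. By homogeneity we take $\nu=1$, except in the statements of the theorems. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $r,q,\kappa$.

**2.2. Exponential Weights.** For $x\in\Omega$ and $L\ge1$, let $\psi(y)=e^{-|y-x|/L}$. It multiplies images pointwise, and multiplies the $i$th coefficient by $\psi(p(i))$. Its sum over all pixels, or over all rows, is at most $CL^2$.

The matrices $\psi\mathcal A\psi^{-1}-\mathcal A$ and $\psi^{-1}\mathcal A\psi-\mathcal A$ vanish wherever $\mathcal A$ does, and their entries are bounded by $e^{r/L}-1\le C/L$. By the Schur test,

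$$\|\psi\mathcal A\psi^{-1}-\mathcal A\|+\|\psi^{-1}\mathcal A\psi-\mathcal A\|\le C/L\tag{2.1}$$

in the operator norms of both $\ell^1$ and $\ell^2$. The same holds for $\mathcal A^*$.

## 3. The Inpainting Algorithm on Bounded Images

**3.1. The Algorithm as a Descent Method.** Let $g$ be bounded on $\Lambda$, and let $\mathbf C$ be the set of bounded images that equal $g$ on $\Lambda$. One step of (1.1) maps any bounded image into $\mathbf C$, so we assume $f_0\in\mathbf C$. Put

$$\beta(f)=\mathcal Af-\mathcal T_\lambda(\mathcal Af),\qquad G(f)=\mathcal Q\mathcal A^*\beta(f).$$

Thus $\beta_i(f)=H'_{\lambda_i}((\mathcal Af)_i)$ is the projection of $(\mathcal Af)_i$ onto $[-\lambda_i,\lambda_i]$. On $\mathbf C$, iteration (1.1) reads

$$f_{n+1}=\mathcal Sf_n,\qquad \mathcal Sf=f-G(f).$$

By convexity, the fixed points of $\mathcal S$ are the images in $\mathbf C$ whose energy (1.2) cannot be lowered by changing finitely many missing pixels. Only finitely many terms of the energy enter such a comparison. For finite $\Omega$, the fixed points are the solutions of (1.2).

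If $e=f-f'$ and $s=\beta(f)-\beta(f')$, then

$$s_i^2\le s_i(\mathcal Ae)_i,\qquad |s_i|\le|(\mathcal Ae)_i|.\tag{3.1}$$

We also use the standard fact [4, Chapter 18] that a convex function $\Psi$ on a Hilbert space with $1$-Lipschitz gradient satisfies

$$\tfrac12\|\nabla\Psi(v)-\nabla\Psi(u)\|^2\le\Psi(v)-\Psi(u)-\langle\nabla\Psi(u),v-u\rangle\le\tfrac12\|v-u\|^2.\tag{3.2}$$

Given a reference image $f^\circ$, define

$$D_i(t)=H_{\lambda_i}((\mathcal Af^\circ)_i+t)-H_{\lambda_i}((\mathcal Af^\circ)_i)-\beta_i(f^\circ)\,t.\tag{3.3}$$

This function is convex, and (3.2) gives $\frac12D_i'(t)^2\le D_i(t)\le\frac12t^2$. Consequently,

$$D_i(t+k)\le D_i(t)+D_i'(t)k+\tfrac12k^2\le2D_i(t)+k^2.\tag{3.4}$$

**3.2. Estimates for Arbitrary Thresholds.** We first bound the iterates at every pixel.

**Lemma 3.1.** *There is a constant $C_0=C_0(r,q,\kappa)\ge1$ with the following property. Let $M\ge\max\{1,\|\mathcal P_\Lambda g\|_\infty\}$ and $b=C_0M$. Then $\mathcal S$ has a fixed point $f^\star\in\mathbf C$ with $\|f^\star\|_\infty\le b$. If $\|f_0\|_\infty\le M$, then $\|f_n\|_\infty\le b$ for all $n$.*

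*Proof.* For $f\in\mathbf C$ put $u=\mathcal Qf$, $\beta=\beta(f)$ and $Y_x(f)=\sum_y\psi(y)u(y)^2$, where $\psi$ is centered at $x$. Since $\|\mathcal A^*\beta\|_\infty\le C$,

$$Y_x(\mathcal Sf)\le Y_x(f)-2\langle\mathcal A\psi u,\beta\rangle+CL^2.$$

We have $\beta_i(\mathcal Af)_i\ge|(\mathcal Af)_i|-1$ and $\|\mathcal Af-\mathcal Au\|_\infty\le CM$. Hence $\beta_i(\mathcal Au)_i\ge|(\mathcal Au)_i|-CM$. Moreover, (2.1) gives

$$\|\mathcal A\psi u-\psi\mathcal Au\|_1\le\frac CL\|\psi u\|_1,\qquad\|\psi u\|_1=\|\psi\mathcal A^*\mathcal Au\|_1\le C\|\psi\mathcal Au\|_1.$$

Therefore $\langle\mathcal A\psi u,\beta\rangle\ge(c-C/L)\|\psi u\|_1-CML^2$. Fixing a sufficiently large $L=L(r,q,\kappa)$, we obtain constants $c_1\in(0,1]$ and $C_1$ with

$$Y_x(\mathcal Sf)\le Y_x(f)-c_1\|\psi u\|_1+C_1M.$$

Choose $C_0\ge C_1/c_1$ with $C_0^2\ge\sum_{y\in\mathbb Z^2}\psi(y)$, and let

$$\mathbf K=\{f\in\mathbf C:Y_x(f)\le b^2\text{ for all }x\in\Omega\}.$$

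This set contains every $f\in\mathbf C$ with $\|f\|_\infty\le M$. If $f\in\mathbf K$, then $\|f\|_\infty\le b$, so $\|\psi u\|_1\ge Y_x(f)/b$ and

$$Y_x(\mathcal Sf)\le(1-c_1/b)b^2+C_1M\le b^2.$$

Thus $\mathcal S$ maps $\mathbf K$ into itself. In the topology of pointwise convergence, $\mathbf K$ is a nonempty compact convex set and $\mathcal S$ is continuous. The Schauder–Tychonoff theorem gives a fixed point. □

The next lemma shows that information spreads over a distance of order $\sqrt n$ in $n$ steps.

**Lemma 3.2.** *There is $L_0=L_0(r,q,\kappa)\ge1$ such that, for $L\ge L_0$ and $f,f'\in\mathbf C$,*

$$\|\psi(\mathcal Sf-\mathcal Sf')\|_2^2\le(1+C/L^2)\,\|\psi(f-f')\|_2^2.$$

*Proof.* With $e,s$ as in (3.1), we have $\mathcal Qe=e$ and $\mathcal Sf-\mathcal Sf'=e-\mathcal Q\mathcal A^*s$. By (2.1) and (3.1),

$$\langle\psi e,\psi\mathcal Q\mathcal A^*s\rangle\ge\langle\psi\mathcal Ae,\psi s\rangle-\frac CL\|\psi e\|_2\|\psi s\|_2\ge\|\psi s\|_2^2-\frac CL\|\psi e\|_2\|\psi s\|_2.$$

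For large $L$, (2.1) also gives $\|\psi\mathcal Q\mathcal A^*s\|_2^2\le\frac32\|\psi s\|_2^2$. The left side of the claim is therefore at most

$$\|\psi e\|_2^2+\frac CL\|\psi e\|_2\|\psi s\|_2-\frac12\|\psi s\|_2^2.$$

Maximizing over $\|\psi s\|_2$ completes the proof. □

**Lemma 3.3.** *Let $f^\star\in\mathbf C$ be a fixed point. For $f\in\mathbf C$, $x\in\Omega$ and $n,R\ge1$,*

$$|G(\mathcal S^nf)(x)|\le\frac2n\|f-f^\star\|_{\ell^2(B(x,R))}+C\sqrt n\,e^{-cR/\sqrt n}\|f-f^\star\|_\infty.$$

*Proof.* Let $\tilde f$ equal $f$ on $B(x,R)$ and $f^\star$ elsewhere. Take $f^\circ=f^\star$ in (3.3), and set $\Psi(u)=\sum_iD_i((\mathcal Au)_i)$ on $\ell^2(\Omega\setminus\Lambda)$. This function is convex and nonnegative, with $\Psi(0)=0$. Its gradient $G(f^\star+u)$ is $1$-Lipschitz.

The sequence $u_k=\mathcal S^k\tilde f-f^\star$ satisfies $u_{k+1}=u_k-G_k$, where $G_k=\nabla\Psi(u_k)$. From (3.2),

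$$\|u_{k+1}\|_2^2\le\|u_k\|_2^2-2\Psi(u_k),\qquad\Psi(u_{k+1})\le\Psi(u_k)-\tfrac12\|G_k\|_2^2.$$

By (3.2) again, $\mathcal I-\nabla\Psi$ is nonexpansive, so $\|G_k\|_2$ is nonincreasing. Hence $2\Psi(u_k)\ge(n-k+1)\|G_n\|_2^2$ for $k\le n$. Summing over $k$ gives $\|G_n\|_2\le2\|u_0\|_2/n$.

Now apply Lemma 3.2 with $L=L_0\sqrt n$. For $k\le n+1$,

$$|\mathcal S^kf(x)-\mathcal S^k\tilde f(x)|\le C\|\psi(f-\tilde f)\|_2\le CLe^{-R/(2L)}\|f-f^\star\|_\infty.$$

Since $G(\mathcal S^nf)=\mathcal S^nf-\mathcal S^{n+1}f$, the claim follows. □

From now on $d=2$, with the choice $d=1$ also allowed when $\Omega\subset\mathbb Z\times\{0\}$. Lemmas 3.1 and 3.3, with $R=n^{2/3}$, give

$$\|f_{n+1}-f_n\|_\infty=\|G(f_n)\|_\infty\le\eta_n:=CMn^{d/3-1}\qquad\text{if }\|f_0\|_\infty\le M.\tag{3.5}$$

## 4. Convergence Analysis

In this section we assume:

**(R)** *The thresholds $\lambda_i$ are independent, take values in $[\nu,\kappa\nu]$, and have densities bounded by $1/(\delta\nu)$, where $0<\delta\le1$. The frame, $\Lambda$ and $g$ are deterministic.*

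For example, take the thresholds $\nu_i$ of [7, (6.1)] and put $\lambda_i=\nu_i(1+\delta\xi_i)$, with $\xi_i$ independent and uniform on $[0,1]$. The thresholds are drawn once and stay fixed during the iteration.

**4.1. Decay of the Boundary Influence.** By (3.5), the iterates nearly solve $G(f)=0$ at every pixel. We show that nearly solving this equation on a large ball nearly determines the value at its center.

Fix $M$ and $b$ as in Lemma 3.1. For $R\ge1$ and $\eta\ge0$, define

$$\begin{aligned}
\mathbf F(x,R,\eta)&=\{f\in\mathbf C:\|f\|_\infty\le b,\ |G(f)|\le\eta\text{ on }B(x,R)\},\\
\omega(x,R,\eta)&=\max\{|f(x)-f'(x)|^2:f,f'\in\mathbf F(x,R,\eta)\},\\
\rho(R,\eta)&=\sup_{x\in\Omega}\mathbb E\,\omega(x,R,\eta).
\end{aligned}$$

The set $\mathbf F$ is nonempty by Lemma 3.1. The variable $\omega$ is at most $4b^2$, nonincreasing in $R$ and nondecreasing in $\eta$. It depends only on the thresholds with $|p(i)-x|\le R+r$. By compactness it is upper semicontinuous in them, hence measurable.

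We begin with the effect of a single random threshold.

**Lemma 4.1.** *Let $X$ be a nonempty compact convex subset of a Euclidean space. Let $U:X\to\mathbb R$ be continuous and convex, and let $\tau:X\to[-b',b']$ be affine. For $t>0$ and a fixed $\varepsilon\ge0$, put*

$$\Phi_t=U+H_t\circ\tau,\qquad X_t=\{v\in X:\Phi_t(v)\le\min_X\Phi_t+\varepsilon\}.$$

*If $t$ is a positive random variable with density at most $1/\delta$, then*

$$\mathbb E\big(\operatorname{diam}\tau(X_t)\big)^2\le(64b'/\delta+16)\,\varepsilon.$$

*Proof.* For $u\in[0,b']$ define

$$\varphi(u)=\min_{v\in X}\big\{U(v)+\tfrac12(|\tau(v)|-u)^2\big\},\qquad V(t)=\min_{0\le u\le b'}\{\varphi(u)+tu\}.$$

Then $V(t)=\min_X\Phi_t$, and $V$ is concave. Thus $\Gamma(t,u)=\varphi(u)+tu-V(t)$ is nonnegative and convex in $t$. Its variation on the interval $\{t>0:\Gamma(t,u)\le\varepsilon\}$ is at most $2\varepsilon$. Integrating over $u$,

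$$\int_0^\infty\!\!\int_0^{b'}|u-V'(t)|\,\mathbf 1_{\{\Gamma(t,u)\le\varepsilon\}}\,du\,dt\le2b'\varepsilon.$$

Since $X_t$ is convex, $J_t=\{(|\tau(v)|-t)_+:v\in X_t\}$ is an interval. If $u=(|\tau(v)|-t)_+$, then $\varphi(u)+tu\le\Phi_t(v)$. Hence $\Gamma(t,u)\le\varepsilon$ on $J_t$, and the inner integral is at least $|J_t|^2/4$. It follows that $\int_0^\infty|J_t|^2dt\le8b'\varepsilon$.

The part of the interval $\tau(X_t)$ outside $[-t,t]$ has length at most $2|J_t|$. Suppose the part inside has length $l>0$, and take points of $X_t$ that $\tau$ maps to its endpoints. Since $H_t$ is quadratic on $[-t,t]$, their midpoint has energy at most $V(t)+\varepsilon-l^2/8$. So $l^2\le8\varepsilon$, and

$$(\operatorname{diam}\tau(X_t))^2\le8|J_t|^2+16\varepsilon.$$

Taking expectations proves the lemma. □

Next we estimate the cost of joining two approximate solutions. Fix $x\in\Omega$ and $R'\ge1$, and put

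$$\begin{aligned}
X&=\{v\in\mathbf C:\|v\|_\infty\le b,\ v=\mathcal P_\Lambda g\text{ outside }B(x,R')\},\\
\Phi(v)&=\sum_{|p(i)-x|\le R'+r}H_{\lambda_i}((\mathcal Av)_i).
\end{aligned}\tag{4.1}$$

The set $X$ is finite-dimensional and does not depend on the thresholds. Apply Lemma 3.1 with observed region $\Lambda\cup(\Omega\setminus B(x,R'))$ and data $\mathcal P_\Lambda g$. It gives $f^\circ\in X$ with $G(f^\circ)=0$ on $B(x,R')$. Thus $f^\circ$ minimizes $\Phi$ on $X$ and belongs to $\mathbf F(x,R',0)$.

**Lemma 4.2.** *Let $\chi:\mathbb Z^2\to[0,1]$ vanish at distance greater than $R'$ from $x$, and put $m(y)=\max_{|z-y|\le r}|\chi(z)-\chi(y)|$. Let $f\in\mathbf F(x,R',\eta)$ and $e=f-f^\circ$. Then $v=f^\circ+\chi^2e$ belongs to $X$, and*

$$\Phi(v)-\min_X\Phi\le C\big(W+b\eta R'^d\big),\qquad W=\sum_{y\in\Omega}m(y)^2\sum_{z\in B(y,2r)}e(z)^2.$$

*Proof.* At each pixel $v$ is a convex combination of $f$ and $f^\circ$, and $v=f^\circ$ outside the ball. Hence $v\in X$. Write $\chi_i=\chi(p(i))$, $s=\beta(f)-\beta(f^\circ)$ and

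$$(\mathcal A(\chi^2e))_i=\chi_i^2(\mathcal Ae)_i+k_i,\qquad k_i=\sum_ya_{iy}(\chi(y)^2-\chi_i^2)e(y).$$

Let $E=\sum_i\chi_i^2s_i(\mathcal Ae)_i$. By (3.1), $E\ge\sum_i\chi_i^2s_i^2$.

If $a_{iy}\ne0$, then $|\chi(y)^2-\chi_i^2|$ is bounded both by $2m(y)$ and by $2\chi_im(y)+m(y)^2$. In that case (3.1) also gives $|s_i|\le C\max_{B(y,2r)}|e|$. By locality and the Cauchy–Schwarz inequality,

$$\sum_ik_i^2\le CW,\qquad\sum_i|s_ik_i|\le C\sqrt{EW}+CW.$$

The image $\chi^2e$ is supported in $B(x,R')\setminus\Lambda$, where $G(f^\circ)=0$. Therefore

$$E+\sum_is_ik_i=\langle s,\mathcal A(\chi^2e)\rangle=\langle G(f),\chi^2e\rangle\le Cb\eta R'^d.$$

These inequalities imply $E\le C(W+b\eta R'^d)$.

Finally, use (3.3). Convexity and $D_i(0)=0$ give

$$D_i(\chi_i^2(\mathcal Ae)_i)\le\chi_i^2D_i((\mathcal Ae)_i)\le\chi_i^2s_i(\mathcal Ae)_i.$$

Since $\langle G(f^\circ),\chi^2e\rangle=0$, we conclude from (3.4) that

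$$\Phi(v)-\Phi(f^\circ)=\sum_iD_i\big(\chi_i^2(\mathcal Ae)_i+k_i\big)\le2E+\sum_ik_i^2.\qquad\square$$

The two lemmas combine into a recursion between scales.

**Lemma 4.3.** *Let $R\ge5r$ and $\Theta\ge2$. Put $\sigma=1/\log\Theta$ if $d=2$, and $\sigma=1/R$ if $d=1$. There is $C_*=C_*(r,q,\kappa)\ge1$ such that*

$$\rho(4\Theta R,\eta)\le\frac{C_*M}{\delta}\Big(\sigma\rho(R,\eta)+M\eta(\Theta R)^d\Big).$$

*Proof.* Fix $x$ and let $R'=4\Theta R$. Take $\chi(y)=1$ for $|y-x|\le2R$ and $\chi(y)=0$ for $|y-x|\ge2\Theta R$. In between, take

$$\chi(y)=\frac{\log(2\Theta R/|y-x|)}{\log\Theta}.$$

Then $m(y)=0$ unless $2R-r<|y-x|<2\Theta R+r$, and in that range $m(y)\le C/(|y-x|\log\Theta)$. At most $Cj^{d-1}$ pixels lie at distance $j\ge1$ from $x$. Hence

$$\sum_{y\in\Omega}m(y)^2\le C\sigma.\tag{4.2}$$

If $m(y)\ne0$ and $z\in B(y,2r)$, then

$$R+2r<|z-x|\le R'-R.\tag{4.3}$$

By the upper bound, $\mathbf F(x,R',\eta)\subset\mathbf F(z,R,\eta)$. So $e(z)^2\le\omega(z,R,\eta)$ in Lemma 4.2, for every $f\in\mathbf F(x,R',\eta)$. With the constant of that lemma, define

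$$\varepsilon=C\Big(\sum_{y\in\Omega}m(y)^2\sum_{z\in B(y,2r)}\omega(z,R,\eta)+b\eta R'^d\Big),$$

and let $X_\varepsilon=\{v\in X:\Phi(v)\le\min_X\Phi+\varepsilon\}$. By Lemma 4.2, every $f\in\mathbf F(x,R',\eta)$ agrees at $x$ with some $v\in X_\varepsilon$.

Let $I_x=\{i:|p(i)-x|\le r\}$. We have $v(x)=\sum_{i\in I_x}a_{ix}(\mathcal Av)_i$ and $\sum_ia_{ix}^2=1$. It follows that

$$\omega(x,R',\eta)\le\sum_{i\in I_x}\big(\operatorname{diam}\{(\mathcal Av)_i:v\in X_\varepsilon\}\big)^2.$$

The diameters are upper semicontinuous in $(\lambda,\varepsilon)$, hence measurable.

By the lower bound in (4.3), $\varepsilon$ does not depend on $\lambda_i$ for any $i\in I_x$. Fix such an $i$ and condition on all other thresholds. Then $X$, $\varepsilon$ and all terms of $\Phi$ except the $i$th are fixed. Lemma 4.1 applies with $\tau(v)=(\mathcal Av)_i$ and $b'=Cb$. Since $|I_x|\le C$, we obtain

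$$\mathbb E\,\omega(x,R',\eta)\le\frac{Cb}\delta\,\mathbb E\varepsilon\le\frac{Cb}{\delta}\big(\sigma\rho(R,\eta)+b\eta R'^d\big),$$

where the last step uses (4.2). As $b=C_0M$, this is the claim. □

**4.2. Convergence of $f_n$ and $\alpha_n$.** We can now prove the main result.

**Theorem 4.4.** *Let $\Lambda\subset\Omega\subset\mathbb Z^2$, let $\mathcal A$ be an $(r,q)$-local tight frame, and let $g$ be bounded on $\Lambda$. Assume (R).*

(i) *Almost surely, (1.1) has exactly one bounded fixed point $f^\star$, and $f_n(x)\to f^\star(x)$ for every bounded initial guess and every $x\in\Omega$.*

(ii) *If $f_0\in\mathbf C$ and $\|f_0\|_\infty\le M\nu$ with $M\ge1$, then for all $n\ge1$,*

$$\sup_{x\in\Omega}\mathbb E|f_n(x)-f^\star(x)|^2\le CM^2\nu^2\,n^{-c\delta/M},\tag{4.4}$$

*where $C,c>0$ depend only on $r,q,\kappa$.*

*Proof.* Take $\nu=1$ and $d=2$. Put $\theta=\delta/M\in(0,1]$, $\Theta=\exp(2C_*/\theta)$ and $R_k=5r(4\Theta)^k$. Lemma 4.3 gives

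$$\rho(R_{k+1},\eta)\le\tfrac12\rho(R_k,\eta)+C\theta^{-1}M\eta R_{k+1}^2.$$

Since $R_k$ increases, it follows that

$$\rho(R_k,\eta)\le4b^22^{-k}+C\theta^{-1}M\eta R_k^2.$$

Let $k(n)=\lfloor\log n/(12\log(4\Theta))\rfloor$ and $Z_n(x)=\omega(x,R_{k(n)},\eta_n)$, where $\eta_n=CMn^{-1/3}$ comes from (3.5). We have $R_{k(n)}^2\le Cn^{1/6}$ and $\log(4\Theta)\le C/\theta$. Using also $Z_n\le4b^2$,

$$\mathbb EZ_n(x)\le CM^2\big(n^{-c\theta}+\min\{1,\theta^{-1}n^{-1/6}\}\big).$$

The minimum is at most $\theta^{-\theta}n^{-\theta/6}\le2n^{-\theta/6}$. Hence

$$\mathbb EZ_n(x)\le CM^2n^{-c\theta}.\tag{4.5}$$

The sequence $Z_n(x)$ is nonincreasing, so (4.5) shows that it tends to zero almost surely. Outside a single null set, this holds for all $x$ and all integers $M\ge\max\{1,\|\mathcal P_\Lambda g\|_\infty\}$.

When $M$ is large enough, any two given bounded fixed points belong to all the sets $\mathbf F(x,R_{k(n)},\eta_n)$. They therefore coincide. Existence follows from Lemma 3.1.

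If $f_0\in\mathbf C$ and $\|f_0\|_\infty\le M$, then Lemma 3.1 and (3.5) place both $f_n$ and $f^\star$ in $\mathbf F(x,R_{k(n)},\eta_n)$. Thus $|f_n(x)-f^\star(x)|^2\le Z_n(x)$. This proves (i), and (ii) follows from (4.5). □

**Corollary 4.5.** *Under the assumptions of Theorem 4.4(ii), put $\alpha^\diamond=\mathcal T_\lambda(\mathcal Af^\star)$. Almost surely, $\alpha_n\to\alpha^\diamond$ and $\mathcal A^*\alpha_n\to\mathcal A^*\alpha^\diamond$ entrywise, and the bound (4.4) holds for each entry. If $\Omega$ has $N$ pixels, then $f^\star$ is almost surely the unique solution of (1.2), and $N^{-1}\mathbb E\|f_n-f^\star\|_2^2$ satisfies the same bound.*

*Proof.* Soft-thresholding is $1$-Lipschitz in each entry, and each row of $\mathcal A$ and $\mathcal A^*$ has at most $C$ nonzero entries, all bounded by $1$. For finite $\Omega$, the fixed points are the solutions of (1.2), and we average (4.4) over $x$. □

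**4.3. The Rate for Signals.** In one dimension the exponent does not depend on $M$ or $\delta$.

**Theorem 4.6.** *In addition to the assumptions of Theorem 4.4(ii), let $\Omega\subset\mathbb Z\times\{0\}$. For every $\gamma<1$ there is $C=C(r,q,\kappa,\delta,M,\gamma)$ such that*

$$\sup_{x\in\Omega}\mathbb E|f_n(x)-f^\star(x)|^2\le C\nu^2n^{-\gamma}\qquad(n\ge1).$$

*Proof.* Take $\nu=1$ and $d=1$, and fix $a\in(0,1/3)$ with $1-3a\ge\gamma$. In this proof, constants may also depend on $\delta,M,a$.

With $\Theta=2$, Lemma 4.3 reads $\rho(8R,\eta)\le C\rho(R,\eta)/R+C\eta R$. For large $R$, the factor $C/R$ is at most $8^{-1/a}$. Induction along $R=5r\cdot8^k$ and monotonicity give $\rho(R,\eta)\le C(R^{-1/a}+\eta R)$ for all $R\ge1$. In particular,

$$\rho(n^a,\eta)\le C(n^{-1}+\eta n^a).\tag{4.6}$$

Fix $x$, let $\eta_n=Cn^{-2/3}$ be as in (3.5), and set

$$Z=\sum_{y\in B(x,2n^{2/3})}\omega(y,n^a,\eta_n).$$

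Then $\|f_n-f^\star\|^2_{\ell^2(B(x,2n^{2/3}))}\le Z$, and $\mathbb EZ\le Cn^a$ by (4.6).

Split $Z$ according to the residue of the first coordinate of $y$ modulo $\lfloor2(n^a+r)\rfloor+1$. This gives at most $Cn^a$ partial sums $Z^{(j)}$. The terms of each depend on disjoint sets of thresholds, so they are independent, and they lie in $[0,4b^2]$. Since $e^t\le1+2t$ on $[0,1]$,

$$\mathbb P(Z^{(j)}>n^{2a})\le\exp\Big(\frac{2\,\mathbb EZ-n^{2a}}{4b^2}\Big).$$

Consequently, $Z\le Cn^{3a}$ outside an event of probability at most $C/n$.

When $Z\le Cn^{3a}$, apply Lemma 3.3 to $f_n$ at each point of $B(x,n^a)$, with radius $n^{2/3}$. For $l\in\{2n,2n+1\}$ it gives $|G(f_l)|\le Cn^{-1+2a}$ on $B(x,n^a)$. By (4.6),

$$\mathbb E|f_l(x)-f^\star(x)|^2\le\rho(n^a,Cn^{-1+2a})+C/n\le Cn^{-1+3a}.$$

This covers all $l\ge2$, and Lemma 3.1 covers $l=1$. □

## 5. Remarks on the Hypotheses

**5.1. Why the Thresholds Are Perturbed.** Consider the one-level tensor product framelet with masks

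$$h_0=\tfrac14[1,2,1],\qquad h_1=\tfrac{\sqrt2}4[1,0,-1],\qquad h_2=\tfrac14[-1,2,-1].$$

For one level, the rule [7, (6.1)] makes all thresholds equal. The next example reduces the iteration to a discrete heat equation. Bounded solutions of the heat equation are known to be able to oscillate forever [9].

**Proposition 5.1.** *For this frame on $\mathbb Z^2$, with all thresholds equal to $1/4$, there are $\Lambda$, $g$ and $f_0\in\mathbf C$ with $\|f_0\|_\infty\le2$ such that $f_n(x)$ diverges at every missing pixel. On finite squares with Neumann boundary conditions, no sequence $\varepsilon_n\to0$ bounds $\|f_n-\lim_lf_l\|_\infty$ for all sizes, all $\Lambda$, and all data and initial guesses bounded by $2$.*

*Proof.* On images that do not depend on the second coordinate, (1.1) reduces to the univariate iteration. Let the even positions be known, with value $2$. Let $z_k$ be the value at position $2k+1$, and suppose that $|z_k|\le1/4$ for all $k$.

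At even positions, the $h_0$ and $h_2$ entries of $\beta$ both equal $1/4$. At odd positions they equal $1/4$ and $-1/4$. Their contributions to $G$ cancel. The $h_1$ coefficients have modulus at most $\sqrt2/8<1/4$, so they equal the corresponding entries of $\beta$. One step is therefore

$$z_k\longmapsto\tfrac18(z_{k-1}+6z_k+z_{k+1}),$$

which preserves the bound $1/4$. After $n$ steps the value is $\mathbb Ez_{k+S_n}$, where $S_n$ is the random walk with these step probabilities.

Start from $z_0=0$ and $z_k=(-1)^j/4$ for $j!\le|k|<(j+1)!$, $j\ge1$. Let $n_j=j!\,(j+1)!$. For each fixed $k$, the central limit theorem gives

$$\mathbb P\big(j!\le|k+S_{n_j}|<(j+1)!\big)\to1.$$

Hence the iterates at position $2k+1$ accumulate at both $1/4$ and $-1/4$.

Now restrict this example to large squares centered at the origin. By locality, any finite number of iterates at a given pixel are unchanged once the square is large enough. A uniform bound $\varepsilon_n\to0$ would thus give $|f_n(x)-f_l(x)|\le\varepsilon_n+\varepsilon_l$ on $\mathbb Z^2$, a contradiction. □

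**5.2. Locality and the Exponent.** One family of examples shows both that the exponent cannot exceed $1$ and that locality is needed.

**Proposition 5.2.** *For each even $N$ there are an orthogonal $N\times N$ matrix $\mathcal A$, data with one missing pixel $x$, and $f_0\in\mathbf C$ with $\|f_0\|_\infty\le6$ such that, for independent thresholds uniform on $[1,2]$ and $n\ge1$,*

$$\mathbb E|f_n(x)-f^\star(x)|^2\ge\begin{cases}1/n,&\text{if }N=2,\\ N/2,&\text{if }N\ge n^2.\end{cases}$$

*Proof.* Let $f_0$ vanish at $x$ and equal $4\sqrt{N/(N-1)}$ elsewhere, and let $g=f_0$. Choose an orthogonal $\mathcal A$ that maps the unit vector at $x$ to $N^{-1/2}(1,\dots,1)$, and maps $f_0$ to a vector with $N/2$ entries $4$ and $N/2$ entries $-4$. This is possible because both pairs are orthogonal and the norms match.

If the missing value is $\sqrt Nz$, the coefficients are $z\pm4$. Let $\Delta=\sum_i\pm\lambda_i$, with the same signs. While $|z|\le2$, one step replaces $z$ by $z-\Delta/N$. Almost surely $\Delta\ne0$, so the fixed point has $|z|>2$. On the other hand, $|z|\le1$ after $n$ steps if $|\Delta|\le N/n$. The expected squared error is therefore at least $N\,\mathbb P(|\Delta|\le N/n)$.

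For $N=2$ this probability is at least $1/n$. For $N\ge n^2$ it is at least $11/12$ by Chebyshev's inequality, since $\mathbb E\Delta^2=N/12$. □

The two-pixel example satisfies the hypotheses of Theorem 4.6. The range of exponents in that theorem is thus optimal, except possibly for the endpoint $\gamma=1$.

## 6. Conclusions and Perspectives

For local tight frames and thresholds satisfying (R), the iteration of [7] converges almost surely at every pixel of a bounded planar image, finite or infinite. Its mean-square rate does not depend on the size of the image or on the missing region. For equal thresholds, both the convergence on infinite images and the uniform rate can fail.

The exponent $c\delta/M$ obtained in two dimensions is small, and we do not claim that it is optimal. We do not know whether every exponent below $1$ is admissible there. The proof also leaves open domains in $\mathbb Z^3$, where (4.2) fails, and the variant of [7, Section 8] in which the low-pass thresholds are zero.
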